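# Proving Convergence of DIGITS by Counting Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples can mislead. We show that they cannot mislead often unless they can be labeled in many ways. This gives a short, self-contained proof of the convergence theorem of Albarghouthi, D'Antoni, and Drews for *distribution-guided inductive synthesis* (DIGITS). The original proof cites the sample bound of Blumer, Ehrenfeucht, Haussler, and Warmuth, which rests on double sampling. We replace it with one inequality. Suppose that, with probability $q$, a sample of $n$ inputs fails to distinguish a target program from some program at distance more than $\varepsilon$. Then the expected number of realizable labelings of the sample is at least $q(1+\varepsilon)^n$. The proof uses independence and the binomial theorem, with no second sample, symmetrization, or concentration inequality. We recover the full theorem, and half of the stated number of samples suffices.

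## 1 Introduction

Probabilistic program repair asks for a small change to a program that makes it satisfy a postcondition over randomly drawn inputs. The DIGITS algorithm of Albarghouthi, D'Antoni, and Drews [1] draws $n$ inputs, synthesizes one candidate for each labeling of them that the repair model can realize, and verifies the candidates. Their main theorem says that, for a repair model of finite VC dimension, some candidate is very likely to be correct and close to a given robust solution.

All of the difficulty lies in one claim: with high probability, *every* program that matches the target on the samples is close to the target. This is the $\varepsilon$-net theorem [3,10], which [1] cites. In this paper, we prove the claim from first principles by an argument simpler than the classical one.

**Technique: Counting Candidates.** Let $q$ be the probability that the claim fails, and let $N$ be the number of candidates that DIGITS synthesizes. We estimate $N$ from both sides. For VC dimension $k$ and any $0<t\le 1$,

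$$q\,(1+\varepsilon)^n\;\le\;\mathbb E[N]\;\le\;t^{-k}(1+t)^n .$$

The right inequality is a form of the Sauer–Shelah lemma [16,18]. The left inequality is the new step. Taking any $t<\varepsilon$ shows that $q$ decays exponentially in $n$.

**Contributions.** This paper makes three contributions:

- We prove the left inequality in one paragraph (Lemma 1) and show that it is tight.
- We derive the convergence theorem of [1] with its original hypotheses and constants (Theorem 1). The proof, in Appendix A, includes the Sauer–Shelah step and assumes nothing from learning theory.
- We show that the same two inequalities give the sharper leading constant of Komlós, Pach, and Woeginger [13] (Corollary 1).

## 2 Illustrative Example

We first run the argument on threshold programs, a family also used as an example in [7].

**Example Programs.** The input `x` is uniform on $[0,1]$, and the repair model consists of all ways to fill the hole below with a constant in $[0,1]$:

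```
fun accept(x)
  dec = x <= ●
  return dec
```

The target $\hat P$ has threshold $0.5$. Call a program *far* if its threshold differs from $0.5$ by more than $0.1$. Let $q$ be the probability that some far program agrees with $\hat P$ on all of the samples $s_1,\dots,s_n$.

**One Pattern.** How likely is it that some program disagrees with $\hat P$ on $s_2$ and $s_5$, and on no other sample? Reveal the other samples first. With probability at least $q$, some far program agrees with $\hat P$ on all of them. Fix such a program and reveal $s_2$ and $s_5$. Each independently exposes a disagreement with probability at least $0.1$. The answer is therefore at least $q\cdot 0.1^2$.

**All Patterns.** The same reasoning gives $q\cdot 0.1^{|I|}$ for every set $I$ of indices. Summing over $I$, we expect to see at least $q\cdot 1.1^n$ patterns of disagreement. But thresholds can label $n$ points in at most $n+1$ ways, so $q\le (n+1)/1.1^n$. For $n=100$, this is below $0.008$. Only the count $n+1$ used anything about thresholds.

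## 3 The Convergence Problem

We now recall the setting of [1].

**Program Model.** Inputs are vectors of real and Boolean values. They range over a space $\Omega$, on which the precondition *pre* is a probability distribution. A program computes a Borel function from $\Omega$ to the Booleans. The distance between two programs is

$$Er(P_1,P_2)=\mathbb P_{x\sim pre}\big(P_1(x)\ne P_2(x)\big).$$

We write $\{pre\}P'\{post\}$ when $P'$ satisfies the postcondition. The form of *post* plays no role here.

**Repair Model.** A repair model is a set $R$ of programs. It *shatters* a finite set of inputs if its programs realize every Boolean labeling of that set. Its *VC dimension* is the largest size of a shattered set. A program $\hat P\in R$ is *$\alpha$-robust* if every $P'\in R$ with $Er(\hat P,P')\le\alpha$ satisfies $\{pre\}P'\{post\}$.

**The Algorithm.** DIGITS draws $s_1,\dots,s_n$ independently from *pre*. For every split of $S=\{s_1,\dots,s_n\}$ into two possibly empty parts $S^+$ and $S^-$, it calls REPAIR$(S^+,S^-)$. The call returns an arbitrary program of $R$ that is true on $S^+$ and false on $S^-$, or $\bot$ if there is none. The returned programs are the *candidates* that DIGITS *enumerates*. Their number $N$ is the number of labelings of $S$ realized by $R$. The sample size used in [1] is

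$$\mathrm{VCcost}(\varepsilon,\delta,k)=\frac1\varepsilon\Big(4\log_2\frac2\delta+8k\log_2\frac{13}\varepsilon\Big).$$

**Measurability.** As in [1, Appendix A], we take $R$ to be *well-behaved* in the sense of [3]. For general concept classes, some such condition is unavoidable [2]. Its only use here is to ensure that our events have probabilities. Appendix B confirms this, and also gives a direct check for sketches, the repair models used in [1]. Since REPAIR is arbitrary, "with probability at least $1-\delta$" means "on an event of probability at least $1-\delta$."

## 4 Convergence by Counting Candidates

This section states the two bounds on $N$ and then the theorem they imply. Proofs are in Appendix A.

### 4.1 Bounding the Number of Candidates

Fix $\hat P\in R$ and $\varepsilon>0$. A program $Q\in R$ is *far* if $Er(\hat P,Q)>\varepsilon$. The sample is *misleading* if some far program agrees with $\hat P$ on all of $s_1,\dots,s_n$. Let $q$ be the probability that the sample is misleading.

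**Lemma 1 (Lower bound on candidates).** *For every $n\ge 0$, we have $\mathbb E[N]\ge q\,(1+\varepsilon)^n$.*

Intuitively, a far program that escapes detection on one part of the sample has a chance of being wrong on all of the rest. Each choice of the part yields a different labeling. The lemma makes no assumption on VC dimension, and the factor $(1+\varepsilon)^n$ cannot be increased.

*Example 1.* Let $x$ be uniform on $[0,1]$, and fix $p$ with $\varepsilon<p\le1$. Let $R$ consist of the always-false program $\hat P$ and all instances of the sketch

$$x\le p\;\wedge\;x\ne\bullet_1\;\wedge\dots\wedge\;x\ne\bullet_n .$$

Filling the holes with the samples shows that $q=1$. Almost surely $N=2^m$, where $m$ is the number of samples in $[0,p]$. Hence $\mathbb E[N]=(1+p)^n$, and $p$ can be arbitrarily close to $\varepsilon$.

The opposite bound is classical [16,18]. We state it in a form that matches Lemma 1.

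**Lemma 2 (Upper bound on candidates).** *If $R$ has VC dimension at most $k$, then $N\le t^{-k}(1+t)^n$ for every sample and every $0<t\le1$.*

### 4.2 Convergence of DIGITS

Comparing the two lemmas at $t=\varepsilon/3$ gives Theorem 1 of [1].

**Theorem 1 (Convergence of DIGITS).** *Let $R$ have finite VC dimension $k$, and let $\hat P\in R$ be $\alpha$-robust for some $\alpha>0$. Let $0<\varepsilon\le\alpha$, $\delta>0$, and $n\ge\mathrm{VCcost}(\varepsilon,\delta,k)$. Whatever function* REPAIR *is used, with probability at least $1-\delta$,* DIGITS *enumerates a program $P'$ such that $Er(\hat P,P')\le\varepsilon$ and $\{pre\}P'\{post\}$.*

For $\varepsilon,\delta<1$, the proof needs only

$$n\;\ge\;\frac2\varepsilon\Big(\log_2\frac1\delta+k\log_2\frac3\varepsilon\Big).\tag{1}$$

A termwise comparison shows that the right side is at most half of $\mathrm{VCcost}(\varepsilon,\delta,k)$. When $\varepsilon$ is small, a smaller $t$ does better still.

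**Corollary 1 (Sharper sample size).** *For $0<t<\varepsilon<1$ and $0<\delta<1$, Theorem 1 holds with $\mathrm{VCcost}(\varepsilon,\delta,k)$ replaced by*

$$\frac{k\ln(1/t)+\ln(1/\delta)}{\ln(1+\varepsilon)-\ln(1+t)} .$$

*For a suitable $t$, this is $\frac{1+o(1)}{\varepsilon}\big(k\ln\frac1\varepsilon+\ln\frac1\delta\big)$ as $\varepsilon\to0$, uniformly in $k$ and $\delta$.*

## 5 Evaluation

The proof in [1] is brief because it cites [3]. The appropriate baseline is therefore a complete proof of the cited bound. The simplest one we know is the textbook double-sampling argument [3,10,11]; Sect. 6 discusses the alternatives.

**The Baseline.** Double sampling has four probabilistic steps:

1. Draw $n$ further inputs, and define an auxiliary event: some program makes no error on the first sample and at least $\varepsilon n/2$ errors on the second.
2. Use a binomial tail or median estimate to show that this event has probability at least $q/2$, provided that $\varepsilon n$ is large enough.
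3. Condition on the pooled inputs and randomly exchange them between the two samples.
4. Bound the chance that all the errors of a fixed labeling land in the second sample, and take a union bound over labelings.

**What Is Saved.** Lemma 1 replaces all four steps, and it gives a stronger estimate. Table 1 compares the arguments, writing $\Pi(m)$ for the largest number of labelings that $R$ realizes on $m$ inputs.

**Table 1.** Ingredients of the two proofs.

| | Double sampling | Counting candidates |
|---|---|---|
| Extra randomness | second sample, random exchange | none |
| Tail or median estimate | required | none |
| Side condition | $\varepsilon n$ at least a constant | none |
| Combining labelings | conditional union bound | linearity of expectation |
| Sauer–Shelah lemma | on $2n$ inputs | on $n$ inputs |
| Bound on $q$ | $2\,\Pi(2n)\,2^{-\varepsilon n/2}$ | $\Pi(n)\,(1+\varepsilon)^{-n}$ |

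The usual presentation also ends by solving an inequality in which both $n$ and $\log n$ occur. The form of Lemma 2 avoids this. That smaller saving would be available to double sampling as well.

## 6 Related Work

**Distribution-Guided Synthesis.** Theorem 1, and its reduction to a learning bound through robustness, are due to [1]. The last paragraph of our proof is their reduction. Drews, Albarghouthi, and D'Antoni [7] make the connection with $\varepsilon$-nets explicit. They also count realizable labelings in order to bound the number of synthesis queries, while still importing convergence from learning theory. Lemma 1 shows that the same count controls convergence.

**Double Sampling.** Closest to our work is the method of Vapnik and Chervonenkis [19], adapted to $\varepsilon$-nets by Haussler and Welzl [10] and to learning by Blumer et al. [3]. We keep two of its ideas: measuring a class by its labelings of a sample, and testing a witness chosen from some inputs on independent ones. We differ in applying the second idea to every subset of a single sample and adding the results. We know of no earlier statement of Lemma 1.

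Using a second sample of a different size improves the classical constants [13,17]. In particular, the leading term $\frac k\varepsilon\ln\frac1\varepsilon$ in Corollary 1 is due to [13], and we claim only a simpler derivation of it.

**Proofs Without Symmetrization.** Catoni [4] avoids symmetrization but retains a shadow sample. Csikós and Mustafa [6] present a folklore argument for finite set systems that uses Chernoff bounds and an induction over nested samples. It proves a stronger approximation property, with larger constants. Small nets can also be obtained from the $\varepsilon$-approximation theorem [15] or from packing lemmas [14], each of which needs a substantial proof of its own.

**Counting on Random Samples.** Playing a lower bound on an expected count against a worst-case upper bound is familiar from the method of Clarkson and Shor [5]. Sample compression arguments, introduced by Littlestone and Warmuth (see [8]), also fix a set of indices and treat the remaining samples as fresh. They require hypotheses that are determined by a few samples, which an arbitrary REPAIR need not provide. Recently, Hanneke and Shaeiri [9] used weighted shattering and the expected number of restrictions to a random set to bound the cardinality of concept classes.

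## A Proofs

**Proof of Lemma 1.** Write $[n]=\{1,\dots,n\}$. The *pattern* of $Q\in R$ is $\{i\in[n] : Q(s_i)\ne\hat P(s_i)\}$. The pattern of a program and its labeling of $S$ determine each other, so there are exactly $N$ patterns. For $I\subseteq[n]$, define two events:

- $T_I$: some program in $R$ has pattern $I$.
- $F_I$: some far program agrees with $\hat P$ on every $s_j$ with $j\notin I$.

The event $F_I$ depends only on the samples indexed outside $I$. It holds whenever the sample is misleading, so $\mathbb P(F_I)\ge q$. Fix values of those samples for which $F_I$ holds, and fix a far program $Q$ that witnesses it. By independence, the remaining $|I|$ samples all fall where $Q\ne\hat P$ with probability $Er(\hat P,Q)^{|I|}\ge\varepsilon^{|I|}$. When they do, $Q$ has pattern $I$, so $T_I$ holds. Integrating over the fixed values gives $\mathbb P(T_I)\ge q\,\varepsilon^{|I|}$. Therefore

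$$\mathbb E[N]=\sum_{I\subseteq[n]}\mathbb P(T_I)\;\ge\;q\sum_{I\subseteq[n]}\varepsilon^{|I|}=q\,(1+\varepsilon)^n.\qquad\square$$

**Proof of Lemma 2.** This is the standard Sauer–Shelah induction. Since $|S|\le n$, it suffices to prove the following: if a set $H$ of Boolean labelings of $m$ points shatters no $k+1$ of them, then $|H|\le t^{-k}(1+t)^m$.

If $m=0$ or $k=0$, then $|H|\le1$, because two distinct labelings shatter a point. The bound then holds as $t\le1$. Otherwise, pick a point $x$. Among the labelings of the other $m-1$ points, let $H_1$ contain those with at least one extension in $H$, and let $H_2$ contain those with two. Then $|H|=|H_1|+|H_2|$. If $H_1$ shatters a set $K$, so does $H$. If $H_2$ shatters $K$, then $H$ shatters $K\cup\{x\}$. Induction on $m$ thus applies to $H_1$ with $k$ and to $H_2$ with $k-1$, giving

$$|H|\le t^{-k}(1+t)^{m-1}+t^{-(k-1)}(1+t)^{m-1}=t^{-k}(1+t)^m.\qquad\square$$

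**Proof of Theorem 1.** We first show that $q\le\delta$. This is trivial if $\delta\ge1$. If $\varepsilon\ge1$, then no program is far and $q=0$. So assume $\varepsilon,\delta<1$. Then $(1+\varepsilon/3)^2\le1+\varepsilon$, and $2^\varepsilon\le1+\varepsilon$ by convexity. Lemmas 1 and 2 with $t=\varepsilon/3$ give

$$q\;\le\;\Big(\frac3\varepsilon\Big)^{k}\Big(\frac{1+\varepsilon/3}{1+\varepsilon}\Big)^{n}\;\le\;\Big(\frac3\varepsilon\Big)^{k}(1+\varepsilon)^{-n/2}\;\le\;\Big(\frac3\varepsilon\Big)^{k}2^{-\varepsilon n/2}\;\le\;\delta .$$

The last inequality is a rearrangement of (1), which follows from $n\ge\mathrm{VCcost}(\varepsilon,\delta,k)$.

Now suppose that the sample is not misleading. One of the splits that DIGITS tries is the labeling of $S$ by $\hat P$. Since $\hat P\in R$, this call to REPAIR returns a program $P'\in R$ that agrees with $\hat P$ on $S$. Such a program cannot be far, so $Er(\hat P,P')\le\varepsilon\le\alpha$. Robustness gives $\{pre\}P'\{post\}$. $\square$

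**Proof of Corollary 1.** Lemmas 1 and 2 give $q\le t^{-k}\big(\frac{1+t}{1+\varepsilon}\big)^n$, which is at most $\delta$ for the stated $n$. The last paragraph of the preceding proof applies unchanged. For the asymptotic form, let $L=\ln(1/\varepsilon)>1$ and $t=\varepsilon/L$. Then $\ln(1/t)=L+\ln L=(1+o(1))L$, and the denominator is $\varepsilon\,(1-1/L+O(\varepsilon))$. $\square$

## B Measurability

This appendix confirms that we assume no more than [1] does. Product measures are completed. The proof of Lemma 1 applies Fubini's theorem to $T_I$ and bounds each section separately, so it needs no measurable choice of $Q$. It needs only that the events $F_I$ and $T_I$ are measurable. (The event that the sample is misleading is $F_\emptyset$.)

**Sketches.** Let $R=\{P_h\}$, where $h$ ranges over a Borel set of real vectors that fill the holes. The map $(h,x)\mapsto P_h(x)$ is Borel, and hence so is $h\mapsto Er(\hat P,P_h)$. Each $F_I$ and $T_I$ is thus the projection of a Borel set of tuples $(h,s_1,\dots,s_n)$. A projection of a Borel subset of Euclidean space is measurable for every completed Borel probability measure [12, Theorem 21.10].

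**Well-Behaved Models.** We use one clause of well-behavedness [3, Appendix A1]. For every Boolean-valued Borel target $c$, distribution $\nu$, real $\eta>0$, and integer $m\ge1$, the following set is $\nu^m$-measurable:

$$G_m(c,\nu,\eta)=\{\mathbf s\in\Omega^m:\text{some }Q\in R\text{ with }\nu(Q\ne c)>\eta\text{ agrees with }c\text{ on }\mathbf s\}.$$

The event $F_I$ is a cylinder over $G_{n-|I|}(\hat P,pre,\varepsilon)$, or is trivial if $I=[n]$.

For $T_I$, we may assume that some input is real-valued, since otherwise $\Omega$ is finite. Let $U$ and $V$ be disjoint finite unions of bounded rational boxes in $\Omega$. Let $C$ be the set of samples with $s_i\in U$ for $i\in I$ and $s_j\in V$ for $j\notin I$. On $T_I$ we have $s_i\ne s_j$ for all such $i$ and $j$, so these countably many sets $C$ cover $T_I$. It therefore suffices to treat $T_I\cap C$.

Choose $z\in\Omega\setminus(U\cup V)$, and let $\nu$ be the equal mixture of *pre* and the point mass at $z$. Let $c_0$ be $\hat P$ negated on $U$, and let $c_1$ be $\hat P$ negated on $U\cup\{z\}$. For a sample in $C$, having pattern $I$ is the same as agreeing with $c_0$ on the sample, and also the same as agreeing with $c_1$. Every program differs at $z$ from one of $c_0,c_1$, so it has $\nu$-distance at least $1/2$ from that one. Hence

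$$T_I\cap C=\big(G_n(c_0,\nu,\tfrac14)\cup G_n(c_1,\nu,\tfrac14)\big)\cap C .$$

This set is $\nu^n$-measurable. Since $pre^n\le2^n\nu^n$, it is also $pre^n$-measurable.
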